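\documentclass{amsart}
\usepackage{amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Decomposition of Systems of Arbitrary Order]{Decomposition of Linear Time-varying Systems of Arbitrary Order into Commutative Subsystems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{34A30, 93C05, 93C15, 13N10}
\keywords{Differential equations, initial conditions, cascade connection, commutativity, spectral curve}

\begin{abstract}
A system built from commutative subsystems may be assembled in any sequence. Conditions for such a decomposition of a linear time-varying system are known for orders two, three and four. In this paper, necessary and sufficient conditions are obtained for scalar systems of every order $n$, with smooth coefficients and non-vanishing leading coefficient. The number of subsystems, their orders and the initial state are arbitrary, and formulas for the subsystems are given. Up to constant gains, there are at most $\binom np$ decompositions into a pair of orders $p$ and $n-p$. For every $n\ge 28$, the largest number of pairs is found exactly among the systems which are not polynomials in a first-order system; it is asymptotic to $2^n/16$. Finally, deciding decomposability is shown to be NP-hard when the order is part of the input.
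\end{abstract}

\maketitle

\section{Introduction}

Linear differential equations with variable coefficients model many circuits and control systems, and a model of high order is often realized as a cascade of simpler ones. The subsystems are called commutative when the input-output relation is the same for each sequence of connection. The designer is then free to select the sequence that is least affected by noise or by errors in the initial state. It is therefore natural to ask which systems have a commutative realization, for which initial states, and in how many ways.

The study of commutativity for time-varying systems began with Marshall \cite{Ma}. Conditions for two \emph{given} systems of any order to commute were found in \cite{Ko} for zero initial states and in \cite{KK} for non-zero ones. The latter were made explicit for second-order systems in \cite{Ko19}.

In the decomposition problem only the total system is given. Koksal \cite{Ko16} treated order two. Koksal and Yakar \cite{KY} treated order three: their main theorem expresses the two lowest coefficients through the two highest ones and three constants, and adds conditions on a non-zero initial state. Ibrahim and Koksal solved the fourth-order splittings $2+2$ \cite{IK21} and $3+1$ \cite{IK23}, and fourth-order Euler systems were considered in \cite{IR}. Each of these works handles one splitting. We know of no such criterion for order five or more.

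Commuting differential operators also have a classical algebraic theory, on which we rely. Roots of operators are due to Schur \cite{Sc}, and the differential parts of their powers were studied by Gelfand and Dickey \cite{GD}. The spectral curve and the action on eigenfunctions are due to Burchnall and Chaundy \cite{BC}; see \cite{Go} for the structure of centralizers. Recently, Jim\'enez-Pastor and Rueda \cite{JR} computed centralizers by linear algebra. Rueda and Zurro \cite{RZ} factored third-order operators over their spectral curves, without requiring the factors to commute.

The present paper extends the theorem of \cite{KY}, for smooth coefficients, to all orders, all splittings and any number of subsystems (Theorems \ref{t1} and \ref{t2}). The main step is that all the requirements on the initial states reduce to one common eigenfunction. In order three, a single decomposition forces the system to be a polynomial in a first-order system. Theorem \ref{t3} determines exactly how many decompositions force this in order $n\geq 28$. Theorem \ref{t4} shows that, unless $\mathrm P=\mathrm{NP}$, no criterion valid for all orders can be checked in polynomial time.

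Section 2 fixes the notation. The requirements for commutativity are derived in Section 3 and made explicit in Section 4. Section 5 contains the decomposition theorems, and Section 6 treats the number of decompositions and the cost of finding one. Examples and conclusions follow in Sections 7 and 8.

\section{Mathematical Preliminaries}

Put $D=d/dt$. Let $C$ be the system of order $n\ge2$ described by
\begin{equation}\label{sys}
Cy=c_n(t)y^{(n)}+\dots+c_1(t)y'+c_0(t)y=x(t),\qquad t\ge t_0,
\end{equation}
with continuous input $x$. \emph{Throughout, systems and subsystems have real $C^\infty$ coefficients on $[t_0,\infty)$, and their leading coefficients vanish nowhere.} A system is identified with its operator. Comparison of leading coefficients shows that such an operator can be cancelled from either side of a product. We write
\[
J_ky=\bigl(y(t_0),y'(t_0),\dots,y^{(k-1)}(t_0)\bigr)^T,
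\]
and $Y=J_ny$ denotes the initial state of $C$.

Let $A_1,\dots,A_m$, $m\ge2$, be systems of positive orders $n_1,\dots,n_m$ with sum $n$, and with initial states $Y_1,\dots,Y_m$. They form a \emph{commutative decomposition} of $(C,Y)$ if each of their $m!$ cascade connections has the same output as $C$ for every input. As in \cite{KY}, a subsystem keeps its own initial state when it is moved.

Consider the connection with $A_m$ at the input and $A_1$ at the output. If $y$ is its output, then the output of $A_i$ is $A_{i-1}\cdots A_1y$. So the connection is described by
\begin{equation}\label{cas}
A_m\cdots A_1y=x,\qquad J_{n_i}(A_{i-1}\cdots A_1y)=Y_i\quad(1\le i\le m).
\end{equation}
Stack the left sides of these initial conditions into one vector. Its $k$th entry is a non-zero multiple of $y^{(k-1)}(t_0)$ plus a combination of lower derivatives. Hence
\begin{equation}\label{tri}
J_ny\longmapsto\bigl(J_{n_i}(A_{i-1}\cdots A_1y)\bigr)_{i=1}^m
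\end{equation}
is a well-defined invertible linear map.

We also use formal operators $Q=\sum_{k\le p}q_k(t)D^k$, in which $k$ may be negative. They are multiplied by the rule $D^kq=\sum_{j\ge0}\binom kj q^{(j)}D^{k-j}$. The part of $Q$ with $k\ge0$ is denoted by $Q_+$. Let
\[
\varepsilon=\operatorname{sign}c_n,\qquad w=|c_n|^{1/n}.
\]
There is a unique $R=wD+r_0+r_1D^{-1}+\cdots$ with $R^n=\varepsilon C$. Indeed, the coefficient of $D^{n-1-j}$ in $R^n$ is $nw^{n-1}r_j$ plus a polynomial in $w,r_0,\dots,r_{j-1}$ and their derivatives. Thus the real differential operators
\begin{equation}
P_k=(R^k)_+=w^kD^k+\cdots,\qquad k\ge0,
\end{equation}
are computed from the $c_i$ without any integration. In particular $P_0=1$, and
\begin{equation}\label{E}
E:=P_1=wD+v,\qquad v=\frac{w\,c_{n-1}}{n\,c_n}-\frac{n-1}{2}\,w'.
\end{equation}

\section{Commutativity Requirements}

The initial conditions in Eq. \eqref{cas} depend only on $J_ny$. They may therefore be tested on any function with the initial vector $Y$. The useful choice is the solution $\psi$ of
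\begin{equation}\label{psi}
C\psi=\psi,\qquad J_n\psi=Y.
\end{equation}

\begin{lemma}\label{l1}
The systems $(A_i,Y_i)$ form a commutative decomposition of $(C,Y)$ if and only if the operators $A_i$ commute pairwise, their product is $C$, and
\begin{equation}\label{fix}
A_i\psi=\psi,\qquad Y_i=J_{n_i}\psi\qquad(1\le i\le m).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that the conditions hold. In each sequence of connection, $\psi$ satisfies the initial conditions in Eq. \eqref{cas}. Since the map \eqref{tri} is invertible, Eq. \eqref{cas} is equivalent to $Cy=x$, $J_ny=Y$.

Conversely, take a commutative decomposition. A smooth $y$ with $J_ny=Y$ is the output of $C$ for the input $Cy$, so $A_m\cdots A_1y=Cy$. At any $t>t_0$ the values $y(t),\dots,y^{(n)}(t)$ can be chosen freely. Hence $A_m\cdots A_1=C$, and the same holds in every sequence. Interchanging two adjacent factors and cancelling the others shows that the $A_i$ commute.

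For the input $\psi$, every connection has the output $\psi$. Compare Eq. \eqref{cas} with the connection in which $A_m$ has been moved to the output end. This gives
\begin{align*}
J_{n_i}(A_{i-1}\cdots A_1A_m\psi)&=Y_i=J_{n_i}(A_{i-1}\cdots A_1\psi)\qquad(i<m),\\
J_{n_m}\psi&=Y_m=J_{n_m}(A_{m-1}\cdots A_1\psi).
\end{align*}
On the left of the second line, replace $\psi$ by $C\psi=A_{m-1}\cdots A_1A_m\psi$. For $u=A_m\psi-\psi$, the two lines then say that \eqref{tri} sends $J_nu$ to zero. So $J_nu=0$. Also $Cu=u$, because $A_m$ commutes with $C$. By uniqueness of solutions, $u=0$. This proves Eq. \eqref{fix} for $i=m$, and relabelling proves it for all $i$.
\end{proof}

\section{Explicit Commutativity Requirements}

Let $Z$ be the algebra of differential operators with smooth complex coefficients which commute with $C$. By Lemma \ref{l1}, it contains every subsystem. The next lemma collects classical facts \cite{Sc,BC,Go}. A proof is included for the present class of coefficients.

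\begin{lemma}\label{l2}
a) $Z$ is a commutative domain. Each element of order $p$ has the form
\begin{equation}\label{A}
A=e_0P_0+e_1P_1+\dots+e_pP_p
\end{equation}
with constants $e_k$, which are real if $A$ is real.

b) Let $r$ be the greatest common divisor of the orders in $Z$. Then $Z$ is a free $\mathbb C[C]$-module of rank $n/r$. Its field of fractions is the function field of a smooth projective curve $X$. There is a point $\infty\in X$ such that every non-zero $A\in Z$ has a pole of order $(\ord A)/r$ at $\infty$ and no other pole.
\end{lemma}

\begin{proof}
a) Suppose that a formal operator $qD^k+\cdots$ commutes with $C$. The coefficient of $D^{n+k-1}$ in the commutator gives $nc_nq'=kc_n'q$, so $q=e_kw^k$ with $e_k$ constant. Subtract $e_kR^k$ and repeat. Every $A\in Z$ of order $p$ is thus a series $\sum_{k\le p}e_kR^k$. Such series commute and their orders add under multiplication. Since $A=A_+$, Eq. \eqref{A} follows. The $P_k$ are real and linearly independent, which gives the last assertion.

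b) The residues modulo $n$ of the orders in $Z$ form a group with $n/r$ elements. Choose an operator of least order for each residue. These operators are independent over $\mathbb C[C]$, since their orders are distinct modulo $n$. They span $Z$ by induction on the order, since elements of equal order have proportional leading coefficients.

So the field of fractions has degree $n/r$ over $\mathbb C(C)$. It defines a curve $X$, on which $C$ is a function of degree $n/r$. The valuation $-\ord/r$ defines a point $\infty$. As $C$ has a pole of order $n/r$ there, it has no other pole. Every element of $Z$ is integral over $\mathbb C[C]$, and hence has no other pole either.
\end{proof}

The commutator $[P_k,C]=-[R^k-P_k,C]$ has order at most $n-2$. Write it as $\sum_{j=0}^{n-2}h_{jk}(t)D^j$. The operator \eqref{A} then belongs to $Z$ if and only if
\begin{equation}\label{lin}
\sum_{k=0}^p h_{jk}(t)\,e_k=0\qquad(0\le j\le n-2,\ t\ge t_0).
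\end{equation}
These are the stationary Gelfand--Dickey equations, read as a linear system for the constants as in \cite{JR}.

The remaining requirements can be tested at $t_0$ alone. For a differential operator $P$ and a real $\lambda$, define the constant $n\times n$ matrix $M_P(\lambda)$ by
\begin{equation}
J_n(Py)=M_P(\lambda)J_ny\qquad\text{whenever }Cy=\lambda y.
\end{equation}
Its rows are the coefficients at $t_0$ of the remainders of $P,DP,\dots,D^{n-1}P$ on right division by $C-\lambda$. So no differential equation has to be solved to find it. Put $M_k=M_{P_k}$. For the operator \eqref{A} we have $M_A=\sum e_kM_k$. If $A\in Z$, then $M_A(\lambda)$ is the matrix of $A$ acting on $\ker(C-\lambda)$.

\begin{lemma}\label{l3}
Let $1\le p<n$, and let $A\in Z$ be real, non-zero and of order at most $p$. Then $\rank M_A(0)\le n-p$ if and only if $A$ has order $p$ and $C=AB=BA$ for some system $B$.
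\end{lemma}

\begin{proof}
By Lemma \ref{l2}, the leading coefficient of $A$ vanishes nowhere, so $\dim\ker A=\ord A$. The nullity of $M_A(0)$ is $\dim(\ker A\cap\ker C)$. Thus the rank condition means that $\ord A=p$ and $\ker A\subset\ker C$. The inclusion holds if $C=BA$.

Conversely, assume the rank condition and write $C=BA+Q$ with $\ord Q<p$. The operator $Q$ annihilates $\ker A$. The derivatives of orders $0,\dots,p-1$ of an element of $\ker A$ can be prescribed at any point, so $Q=0$. Finally $(AB-BA)A=AC-CA=0$, whence $AB=BA$.
\end{proof}

\section{Decomposition Formulas}

The results of Sections 3 and 4 now give the main theorem.

\begin{theorem}\label{t1}
Let $C$ be the system \eqref{sys}, with smooth coefficients, $c_n$ nowhere zero and any initial state $Y$. Let $1\le p<n$. Then $(C,Y)$ has a commutative decomposition into subsystems of orders $p$ and $n-p$ if and only if there are real constants $e_0,\dots,e_p$, not all zero, with the following properties.
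\begin{description}
\item[i)] The $n-1$ identities \eqref{lin} hold, and
\begin{equation}\label{rk}
\rank\sum_{k=0}^pe_kM_k(0)\le n-p.
\end{equation}
\item[ii)] The initial state satisfies
\begin{equation}\label{ic}
\sum_{k=0}^pe_kM_k(1)\,Y=Y.
\end{equation}
\end{description}
All such decompositions are obtained as follows. The subsystem $A$ is given by Eq. \eqref{A}, and $B$ is the quotient of $C$ by $A$. Their initial states are the first $p$ and the first $n-p$ entries of $Y$, respectively.
\end{theorem}

\begin{proof}
By Lemmas \ref{l2} and \ref{l3}, condition i) describes exactly the real operators $A$ of order $p$ for which $C=AB=BA$ for some $B$. For such an $A$, both $\psi$ and $A\psi$ lie in $\ker(C-1)$. Hence Eq. \eqref{ic} is equivalent to $A\psi=\psi$. This implies $B\psi=BA\psi=\psi$, and Lemma \ref{l1} completes the proof.
\end{proof}

The pairs $(A,B)$ and $(\kappa A,\kappa^{-1}B)$, with $\kappa\ne0$ constant, are said to agree \emph{up to gain}. The next theorem covers any number of subsystems. It also shows that condition i) has only finitely many solutions up to gain.

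\begin{theorem}\label{t2}
Let $C$ and $Y$ be as in Theorem \ref{t1}.

a) The commutative decompositions of $(C,Y)$ with orders $n_1+\dots+n_m=n$ are exactly the families $A_i=\sum_{k=0}^{n_i}e_{ik}P_k$ whose real constants satisfy Eq. \eqref{lin} for each $i$, together with
\[
\prod_{i=1}^m e_{i,n_i}=\varepsilon,\qquad \prod_{i=1}^mM_{A_i}(0)=0,\qquad M_{A_i}(1)Y=Y\quad(1\le i\le m).
\]
The state $Y_i$ consists of the first $n_i$ entries of $Y$.

b) Up to gain, there are at most $\binom np$ pairs with $C=AB=BA$ and $\ord A=p$. This bound is attained for all $n$ and $p$.
\end{theorem}

\begin{proof}
a) Eq. \eqref{lin} says that the $A_i$ lie in $Z$, and then they commute pairwise. The first condition says that $Q=A_1\cdots A_m-C$ has order less than $n$. The second says that $Q$ annihilates $\ker C$. Together they are equivalent to $Q=0$. The third says that $A_i\psi=\psi$. Now apply Lemmas \ref{l1} and \ref{l2}.

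b) Let $\xi_1,\dots,\xi_l$ be the distinct zeros of $C$ on $X$. Their multiplicities $m_j$ have sum $n/r$. Since $A$ and $B$ have no pole except $\infty$, the divisor of $A$ is
\begin{equation}\label{div}
\sum_{j=1}^l s_j(\xi_j-\infty),\qquad 0\le s_j\le m_j,\qquad \sum_j s_j=p/r.
\end{equation}
The divisor determines $A$ up to a constant, and $A$ determines $B$. So there is no pair unless $r\mid p$, and then there are at most $\binom{n/r}{p/r}\le\binom np$. Equality holds for $C=(D+1)(D+2)\cdots(D+n)$.
\end{proof}

\begin{corollary}\label{c1}
Let $C=AB=BA$ with $1\le\ord A=p<n$. The gain can be chosen to give a commutative decomposition with a prescribed $Y\ne0$ if and only if $Y$ is an eigenvector of $M_A(1)$. The gain is then unique. Such states exist whenever $n$ is odd. They lie in at most $n$ subspaces, each of dimension at most $\min(p,n-p)$.
\end{corollary}

\begin{proof}
For $\kappa A$, Eq. \eqref{ic} reads $\kappa M_A(1)Y=Y$. Zero is not an eigenvalue, since $M_A(1)M_B(1)$ is the identity. A real matrix of odd size has a real eigenvector. The eigenspace of an eigenvalue $\mu$ corresponds to a subspace of $\ker(A-\mu)\cap\ker(B-\mu^{-1})$, which gives the dimension bound.
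\end{proof}

For $p=1$ the constants can be eliminated. With $E$ as in Eq. \eqref{E}, successive removal of leading terms gives a unique expansion $C=\sum_{k=0}^n\gamma_k(t)E^k$. Since $[E,C]=\sum w\gamma_k'E^k$, Lemma \ref{l2} shows that $Z$ contains a first-order operator if and only if all the $\gamma_k$ are constant. This is the same as saying that $C$ is a polynomial in a first-order system. We then call $C$ \emph{essentially time-invariant}. Indeed, its coefficients become constant if $\int dt/w$ is used as time and both input and output are multiplied by $\exp\int(v/w)\,dt$.

\begin{corollary}\label{c2}
$(C,Y)$ has a commutative decomposition with orders $1$ and $n-1$ if and only if
\begin{description}
\item[i)] the $\gamma_k$ are constant and $f(z)=\sum\gamma_kz^k$ has a real zero $\alpha$;
\item[ii)] either $Y=0$, or there is a real $\zeta$ with $f(\zeta)=1$ such that $y^{(k)}(t_0)=\sigma_k(t_0)y(t_0)$ for $k<n$, where
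\[
\sigma_0=1,\qquad \sigma_{k+1}=\sigma_k'+\frac{\zeta-v}{w}\,\sigma_k .
\]
\end{description}
For $Y\neq0$, the first-order subsystem is $A=(E-\alpha)/(\zeta-\alpha)$.
\end{corollary}

\begin{proof}
A first-order subsystem has the form $A=e_1(E-\alpha)$ and forces $C=f(E)$. The remainder of $f(E)$ on division by $A$ is $f(\alpha)$, which gives i). For $Y\ne0$, the equations $A\psi=\psi=C\psi$ are equivalent to $E\psi=\zeta\psi$ and $f(\zeta)=1$, where $\zeta=\alpha+1/e_1$. The solutions of $E\psi=\zeta\psi$ satisfy $\psi^{(k)}=\sigma_k\psi$, so their initial vectors are those in ii). Finally, each real $\zeta$ with $f(\zeta)=1$ differs from $\alpha$ and hence arises from some $e_1$.
\end{proof}

For $n=3$ this is the criterion of \cite[Theorem 1]{KY}. The equation $f(\zeta)=1$ is the relation $e_2+e_1+e_0=1$ in the notation of that paper, and $\sigma_1$ and $\sigma_2=\sigma_1^2+\sigma_1'$ give its two conditions on the initial derivatives. The fourth-order problems of \cite{IK23} and \cite{IK21} are the cases $(n,p)=(4,1)$ and $(4,2)$ of Theorem \ref{t1}.

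\section{Number of Decompositions}

Let $\nu(C)$ be the number, up to gain, of ordered pairs $(A,B)$ of systems of positive order with $C=AB=BA$. By Theorem \ref{t2}, $\nu(C)\le2^n-2$, and some time-invariant systems attain this value. If $n=3$ and $C$ is not essentially time-invariant, then $\nu(C)=0$. To find the corresponding bound for large $n$, we need a family of systems and two counting lemmas.

\subsection{A family of systems}
The construction is the classical Darboux transformation. Let $H=wD$ with $w>0$ smooth. Let $\theta$ be a non-constant real function such that $w\theta'=\theta^2+\delta$ for a constant $\delta$. Then $(H-\theta)(H+\theta)=H^2+\delta$. On the algebra $\mathcal S_\delta=\mathbb C+(z^2+\delta)\mathbb C[z]$ define
\begin{equation}\label{Phi}
\Phi\bigl(\gamma+(z^2+\delta)h(z)\bigr)=\gamma+(H+\theta)\,h(H)\,(H-\theta).
\end{equation}
It follows that
\begin{equation}\label{int}
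\Phi(f)(H+\theta)=(H+\theta)f(H).
\end{equation}
Cancelling $H+\theta$ shows that $\Phi$ is an algebra homomorphism. Also $\ord\Phi(f)=\deg f$, and $\Phi(f)$ is real exactly when $f$ is real.

\begin{lemma}\label{l4}
Let $c\in\mathcal S_\delta$ be real and non-constant. Then $C=\Phi(c)$ is not essentially time-invariant, and $Z=\Phi(\mathcal S_\delta)$.
\end{lemma}

\begin{proof}
The algebra $Z$ contains $\Phi(\mathcal S_\delta)$, and in particular $L=\Phi(z^2)=H^2-2\theta^2-2\delta$. Suppose that it contains a first-order operator. After scaling, this is $H+u$ for a function $u$. Since $Z$ is commutative,
\[
0=[H+u,L]=-2wu'H-w(wu')'-2w(\theta^2)'.
\]
So $u$ and $\theta^2$ are constant, a contradiction. Every order other than $1$ occurs in $\Phi(\mathcal S_\delta)$. Successive removal of leading terms therefore gives $Z=\Phi(\mathcal S_\delta)$.
\end{proof}

\subsection{Counting sums}
With $\varphi$ denoting Euler's function, put
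\[
V(N)=\frac1{2N}\sum_{d\mid N,\ d\text{ odd}}\varphi(d)\,2^{N/d},\qquad
U(K)=2^K\Bigl(\frac1{K+1}+2^{-(K+1)/2}\Bigr).
\]
The number of subsets of $\{1,\dots,N-1\}$ with sum divisible by $N$ is $V(N)$. This is the well-known size of a Varshamov--Tenengolts code \cite{Sl}. To verify it, average $\frac12\prod_{g\in\mathbb Z/N}(1+\chi(g))$ over the characters $\chi$. For $\chi$ of order $d$, the product is $(1-(-1)^d)^{N/d}$. Note that $V(N)\ge2^{N-1}/N$.

The next proof uses characters in the manner of Hal\'asz \cite{Ha}.

\begin{lemma}\label{l5}
Let $g_1,\dots,g_k$ be distinct non-zero elements of an abelian group. Put $T=\{0,g_1,\dots,g_k\}$ and $N=k+1$. Let $\omega$ be the proportion of the subsets of $\{g_1,\dots,g_k\}$ which have a prescribed sum. Then $\omega\le1/N+2^{-N/2}$. If $N\ge25$ and $T$ is not a subgroup, then $\omega\le1/N$.
\end{lemma}

\begin{proof}
Always $\omega\le1$, and $\omega\le1/2$ if $k\ge1$. This settles $N\le3$, so let $N\ge4$. Give the group the discrete topology, and let $\mathbb E$ denote the Haar average over its characters $\chi$. Put
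\[
\tau=\frac1N\sum_{g\in T}\chi(g),\qquad u=\operatorname{Re}\tau,\qquad \beta(u)=\Bigl(\frac{1+u}2\Bigr)^{N/2}.
\]
Orthogonality and the inequality of arithmetic and geometric means give
\[
\omega\le\mathbb E\prod_{g\in T}\Bigl|\frac{1+\chi(g)}2\Bigr|
=\mathbb E\prod_{g\in T}\Bigl(\frac{1+\operatorname{Re}\chi(g)}2\Bigr)^{1/2}\le\mathbb E\,\beta(u).
\]
Orthogonality also gives $\mathbb Eu=1/N$ and $\mathbb Eu^3\le\mathbb Eu^2\le\mathbb E|\tau|^2=1/N$.

Let $\beta_j=2^{-N/2}\binom{N/2}j$ be the Taylor coefficients of $\beta$ at $0$. Take $d\in\{2,4\}$ with $N\ge2d$. The derivative $\beta^{(d)}$ is non-negative and non-decreasing on $[-1,1]$. By the integral form of the Taylor remainder, the remainder divided by $u^d$ is non-negative and largest at $u=1$. Therefore
\begin{equation}\label{tay}
\beta(u)\le\sum_{j<d}\beta_ju^j+\rho_du^d,\qquad \rho_d=1-\sum_{j<d}\beta_j\ge0 .
\end{equation}
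With $d=2$ we get $\omega\le\beta_0+(1-\beta_0)/N$, which proves the first claim.

Suppose now that $N\ge25$ and $T$ is not a subgroup. The subgroup $G_0=\{g:T+g=T\}$ is properly contained in $T$, so its size $s$ satisfies $1\le s\le N-1$. Put $a(g)=|T\cap(T+g)|$; these numbers have sum $N^2$. On $G_0$ we have $a(g)=N$. Elsewhere $a(g)\le N-s$, because $T$ is a union of cosets of $G_0$. Hence
\begin{align*}
N^4\,\mathbb E|\tau|^4=\sum_ga(g)^2&\le sN^2+(N-s)(N^2-sN)\\
&=N^3-Ns(N-s)\le N^3-N(N-1).
\end{align*}
Since $u^4\le|\tau|^4$, Eq. \eqref{tay} with $d=4$ yields
\[
\omega\le\frac1N+\frac{N-1}{N^3}\bigl(N^2\beta_0-\rho_4\bigr).
\]
It remains to check that $N^2\beta_0\le\rho_4$, that is,
\[
2^{-N/2}\Bigl(N^2+\frac{N^3}{48}+\frac{5N}{12}+1\Bigr)\le1 .
\]
At $N=25$ the bracket is less than $1000<2^{12}$. Each $N^j2^{-N/2}$ with $j\le3$ decreases for $N\ge25$, so the inequality persists.
\end{proof}

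\begin{lemma}\label{l6}
Let $g_1,\dots,g_l$ be distinct non-zero elements of an abelian group $G$. Let $m_1,\dots,m_l$ be positive integers with sum at most $K$, where $K\ge24$. Let $W$ be the number of integer solutions of
\[
s_1g_1+\dots+s_lg_l=0,\qquad 0\le s_j\le m_j.
\]
Then $W\le U(K)$. If $G$ is the additive or the multiplicative group of $\mathbb C$, then $W\le V(K+1)$.
\end{lemma}

\begin{proof}
The case $l=0$ is trivial. Increasing $m_1$ does not decrease $W$, so assume $\sum m_j=K$. Let $k$ be the number of indices with $m_j=1$.

If $k=K$, Lemma \ref{l5} gives $W\le U(K)$. It also gives $W\le2^K/(K+1)\le V(K+1)$, unless $T$ is a subgroup. Finite subgroups of the two named groups are cyclic, and in that case $W=V(K+1)$.

Otherwise $k\le K-2$, and it suffices to prove $W/2^K\le1/(K+1)$. Fix the $s_j$ with $m_j\ge2$. Since $m+1\le3^{m/2}$ for $m\ge2$, there are at most $3^{(K-k)/2}$ ways to do so. Applying Lemma \ref{l5} to the other indices, we obtain
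\[
W/2^K\le b(k):=(3/4)^{(K-k)/2}\Bigl(\frac1{k+1}+2^{-(k+1)/2}\Bigr).
\]
For $k=0$ we use instead $W/2^K\le(3/4)^{K/2}<b(1)$. The function $b$ is a sum of two log-convex functions. So its maximum on $[1,K-2]$ is at an endpoint. There,
\begin{align*}
(K+1)\,b(1)&=(K+1)(3/4)^{(K-1)/2},\\
(K+1)\,b(K-2)&=\frac34\Bigl(\frac{K+1}{K-1}+(K+1)2^{-(K-1)/2}\Bigr).
\end{align*}
Both expressions decrease for $K\ge24$. At $K=24$ they are less than $0.92$ and $0.83$, respectively.
\end{proof}

\subsection{The sharp bound}

\begin{theorem}\label{t3}
Let $C$ be as in Theorem \ref{t1}, with $n\ge28$. If $C$ is not essentially time-invariant, then
\begin{equation}\label{max}
\nu(C)\le 2^{n-4}-2+\frac1{n-3}\sum_{d\mid n-3,\ d\text{ odd}}\varphi(d)\,2^{(n-3)/d}.
\end{equation}
For every $n\ge28$, equality holds for such a system with polynomial coefficients. Moreover, with suitable gains, all the pairs of that system are commutative decompositions for one and the same non-zero initial state.
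\end{theorem}

\begin{proof}
The right side of Eq. \eqref{max} is $2^{n-4}+2(V(n-3)-1)\ge2^{n-4}$. We use $r$ and $X$ from Lemma \ref{l2}.

\emph{Case 1: $r\ge2$.} Eq. \eqref{div} gives $\nu(C)\le2^{n/2}<2^{n-4}$.

\emph{Case 2: $r=1$ and $X$ has positive genus.} There is no function of degree one on $X$. So the divisor classes of the $\xi_j-\infty$ are distinct and non-zero. The divisor \eqref{div} has class zero. By Lemma \ref{l6}, $\nu(C)\le U(n)<2^{n-4}$.

\emph{Case 3: $r=1$ and $X$ has genus zero.} Choose a coordinate $z$ with its pole at $\infty$. Then $Z\subset\mathbb C[z]$, and order equals degree. As $Z$ has no first-order element, $\mathbb C[z]/Z$ is a non-zero $Z$-module. It is finitely generated, because $\mathbb C[z]$ is finitely generated as a $\mathbb C[C]$-module. By Nakayama's lemma, some maximal ideal $\mathfrak m$ of $Z$ satisfies
\[
Z+\mathfrak m\,\mathbb C[z]\ne\mathbb C[z].
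\]
By the Nullstellensatz, $Z=\mathbb C+\mathfrak m$. Hence the generator of the non-zero ideal $\mathfrak m\,\mathbb C[z]$ has degree at least two. If $q=(z-a)(z-b)$ is a quadratic factor of it, then
\[
Z\subset\mathbb C+q\,\mathbb C[z].
\]
In particular, each element of $Z$ is either divisible by $q$ or coprime to $q$.

Let $z_j$ be the distinct zeros of $C$ other than $a$ and $b$. A divisor of the polynomial $C$ which is coprime to $q$ is a constant multiple of $\prod(z-z_j)^{s_j}$, where $s_j$ is at most the multiplicity of $z_j$. If it belongs to $Z$, then
\begin{equation}\label{rel}
\prod_j\Bigl(\frac{a-z_j}{b-z_j}\Bigr)^{s_j}=1\quad(a\ne b),\qquad\qquad
\sum_j\frac{s_j}{a-z_j}=0\quad(a=b).
\end{equation}
In either equation, the group elements attached to the $z_j$ are distinct and differ from the identity. So Lemma \ref{l6} applies to the number $W$ of solutions. There are three possibilities.

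If $C$ is coprime to $q$, so is $A$. Hence $\nu(C)\le W\le U(n)<2^{n-4}$.

If $q\mid C$ but $q^2\nmid C$, one of $A$ and $B$ is coprime to $q$. The multiplicities of the $z_j$ have sum at most $n-2$. Hence $\nu(C)\le2W\le2U(n-2)<2^{n-4}$.

If $q^2\mid C$, the multiplicities of the $z_j$ have sum at most $n-4$. Since $n-4\ge24$, we get $W\le V(n-3)$. The zero solution of Eq. \eqref{rel} gives a constant, so at most $2(W-1)$ pairs have a member coprime to $q$. In every other pair, $A/q$ divides the polynomial $C/q^2$ of degree $n-4$. There are at most $2^{n-4}$ such pairs up to gain. This proves Eq. \eqref{max}.

\emph{Equality.} In Eq. \eqref{Phi} take $w=1+t^2$, $\theta=t$ and $\delta=1$. Put $N=n-3$ and $z_j=\cot(\pi j/N)$, and let
\begin{equation}\label{ext}
C=\Phi(c),\qquad c(z)=(z^2+1)^2\prod_{j=1}^{N-1}(z-z_j).
\end{equation}
This system has order $n$ and polynomial coefficients. By Lemma \ref{l4} it is not essentially time-invariant. Its pairs correspond to the real factorizations of $c$ in $\mathcal S_1=\{f:f(i)=f(-i)\}$.

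For $S\subset\{1,\dots,N-1\}$ put $f_S=\prod_{j\in S}(z-z_j)$, and let $S'$ be the complement of $S$. Each of the $2^{n-4}$ subsets gives the pair $\bigl((z^2+1)f_S,(z^2+1)f_{S'}\bigr)$. Further,
\[
\frac{i-z_j}{-i-z_j}=e^{-2\pi ij/N},
\]
so $f_S\in\mathcal S_1$ exactly when $N$ divides the sum of $S$. Each of the $V(N)-1$ non-empty subsets of this kind gives the pair $\bigl(f_S,(z^2+1)^2f_{S'}\bigr)$ and its reverse. All these pairs are distinct, and their number is the right side of Eq. \eqref{max}.

Finally, $c$ is monic and has a real zero, so $c(\zeta)=1$ for some real $\zeta$. Let
\[
\psi=(H+t)e^{\zeta\arctan t}=(\zeta+t)e^{\zeta\arctan t}.
\]
Eq. \eqref{int} gives $\Phi(f)\psi=f(\zeta)\psi$ for all $f\in\mathcal S_1$. Thus Corollary \ref{c1} applies to every pair with $Y=J_n\psi\ne0$.
\end{proof}

\subsection{The cost of deciding decomposability}
All conditions of Theorem \ref{t1} except Eq. \eqref{rk} are linear in the constants. The next theorem shows that a hard step cannot be avoided.

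\begin{theorem}\label{t4}
Consider systems \eqref{sys} with $t_0=1$ and $Y=0$ whose coefficients are polynomials in $1/t$ with integer coefficients, $c_n$ being a non-zero constant. With the order as part of the input and the integers written in binary, it is NP-hard to decide whether a commutative decomposition into two subsystems exists.
\end{theorem}

\begin{proof}
Let $a_1,\dots,a_k$ be positive integers with sum $\sigma$, and let $b$ be an integer with $0<b<\sigma$. It is NP-complete to decide whether some subfamily has sum $b$ \cite{GJ}. Put $a_{k+1}=-b$, $a_{k+2}=b-\sigma$, $n=k+2$ and
\[
c(z)=\prod_{j=1}^n(1+a_jz)=1+z^2h(z).
\]
Take $w=1$, $\theta=-1/t$ and $\delta=0$ in Eq. \eqref{Phi}, so that
\[
C=\Phi(c)=1+(D-t^{-1})\,h(D)\,(D+t^{-1}).
\]
By Leibniz's rule, its coefficients have degree at most $n$ in $1/t$ and are computed in polynomial time. Its leading coefficient is $\prod a_j\ne0$.

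The algebra $\mathcal S_0$ consists of the polynomials without a linear term. By Lemmas \ref{l1} and \ref{l4}, $C$ is therefore decomposable exactly when $\sum_{j\in S}a_j=0$ for some non-empty proper subset $S$ of $\{1,\dots,n\}$. The complement of $S$ then has sum zero too, so each of the two sets contains exactly one of the two negative numbers. The set containing $-b$ supplies a subfamily with sum $b$. Conversely, such a subfamily together with $-b$ gives a set $S$.
\end{proof}

\section{Examples}

\subsection{Example 1}
The first example of \cite{KY} is
\[
y'''+(t+1)y''+\tfrac13(t^2+2t)y'+\tfrac1{27}(t^3+3t^2+9)y=x .
\]
With $F=D+t/3$, its operator is $g(F)$, where $g(z)=z(z^2+z-1)$. The three real zeros of $g$ give three first-order subsystems up to gain, the most that Theorem \ref{t2} allows. Since $g(z)-1=(z-1)(z+1)^2$, the admissible initial states come from $F\psi=\pm\psi$. For $t_0=0$ they are
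\[
Y=y(0)\,(1,1,2/3)^T\qquad\text{and}\qquad Y=y(0)\,(1,-1,2/3)^T .
\]
The first line is the one found in \cite{KY}.

\subsection{Example 2}
Let $t_0=1$ and consider
\[
y^{(5)}-\frac5{t^2}y'''+\frac{15}{t^3}y''-\frac{30}{t^4}y'+\frac{30}{t^5}y=x .
\]
This is $\Phi(z^5)$ for $w=1$, $\theta=-1/t$, so it has no first-order subsystem. For $p=2$ we have $P_1=D$ and $P_2=D^2-2t^{-2}$, and Eq. \eqref{lin} gives $e_1=0$. The functions $t^{-1},t,t^2,t^3,t^5$ form a basis of $\ker C$, and $P_2t^k=(k-2)(k+1)t^{k-2}$. Hence $M_2(0)$ is nilpotent of rank $3$, and Eq. \eqref{rk} gives $e_0=0$. Up to gain,
\[
A=D^2-\frac2{t^2},\qquad B=D^3-\frac3{t^2}D+\frac3{t^3}.
\]
The functions $(\zeta-1/t)e^{\zeta t}$ with $\zeta^5=1$ form a complex basis of $\ker(C-1)$, and $A$ multiplies them by $\zeta^2$. The only real eigenvalue is $1$. So the decomposition is valid with a non-zero initial state exactly when $e_2=1$ and $Y$ is a multiple of $(0,1,0,3,-8)^T$. Here $y(t_0)=0$ although $Y\neq0$. By Corollary \ref{c2}, this cannot happen with a first-order subsystem.

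\subsection{Example 3}
For $n=7$, Eq. \eqref{ext} gives $c=(z^2+1)^2(z^3-z)$. The system $\Phi(c)$ has ten ordered pairs up to gain. Their members of lower order are $\Phi(z^2\pm1)$, where
\[
\Phi(z^2)=(1+t^2)^2D^2+2t(1+t^2)D-2(1+t^2),
\]
and the three third-order systems $\Phi\bigl((z^2+1)(z-\alpha)\bigr)$ with $\alpha=0,\pm1$. For $n=28$ the same construction gives $18\,119\,398$ pairs. By Theorem \ref{t3}, a system of order $28$ with more pairs is essentially time-invariant.

\section{Conclusions}

The commutative decompositions of a scalar linear time-varying system with smooth coefficients and non-vanishing leading coefficient have been characterized for all orders and all initial states. For a pair, the criterion consists of $n-1$ identities linear in the constants, one rank condition and one eigenvector condition. Up to gain, the designer has finitely many pairs to choose from, although deciding whether there is one is NP-hard when the order is not fixed. For $n\ge28$, the largest number of pairs of a system which is not essentially time-invariant is given by Eq. \eqref{max}, and it is asymptotically one sixteenth of the unrestricted maximum. The threshold $28$ comes from Lemma \ref{l6} and has not been optimized; the corresponding maximum for $4\le n\le27$ is not determined here.

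\end{document}
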